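\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\dd}{\mathbf d}
\newcommand{\eps}{\varepsilon}
\newcommand{\dv}{\operatorname{div}}

\title{Sharp estimates on closed-loop equilibria for mean field games of controls without master equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$-player games on the torus with interaction through positions and controls, nondegenerate individual noise and additive common noise. The Hamiltonian of a player is uniformly concave in her momentum, and the data are smooth in her own variables and Lipschitz in the measure. No monotonicity, displacement convexity or uniqueness is assumed, so the master equation need not have a classical solution. For potential games we prove that the feedback generated by the $N$-particle HJB equation is an approximate Markov perfect equilibrium. From every initial time and configuration, the average regret is $O(1/N)$ and the largest regret is $O(1/\log N)$. The first rate is optimal, and the second cannot be replaced by a power of $N$ common to all data. The proof rests on an estimate valid for every bounded strategy profile, also in non-potential games: closed-loop and open-loop regrets are comparable up to errors whose sum over the players is bounded. When the data are Lipschitz in the measure for a smooth dual norm, it follows that every closed-loop Nash equilibrium in bounded strategies lies within $O(N^{-1/2})$ of an $O(1/N)$-approximate weak mean field equilibrium in that norm, with Gaussian tails.
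\end{abstract}

\section{Introduction}
\subsection{Context and motivation}
Our starting point is the HJB equation of an $N$-particle system on the torus $\T^d$,
\begin{equation}\label{HJB}
\left\{\begin{aligned}
&\partial_tV_N+\mathcal AV_N+\mathcal H(\tilde\mu_{t,\bx})=0,\qquad
\tilde\mu_{t,\bx}:=\frac1N\sum_{i=1}^N\delta_{(x_i,ND_{x_i}V_N(t,\bx))},\\
&V_N(T,\bx)=U\Big(\frac1N\sum_{i=1}^N\delta_{x_i}\Big),\qquad \bx=(x_1,\dots,x_N)\in(\T^d)^N.
\end{aligned}\right.
\end{equation}
Here $\mathcal A=\frac{\sigma^2}2\sum_i\Delta_{x_i}+\frac{\sigma_0^2}2\sum_{i,j}\operatorname{tr}D^2_{x_ix_j}$, and the generalized Hamiltonian $\mathcal H$ is a function of the joint law of position and momentum. The solution generates the feedback
\begin{equation}\label{feedback}
\alpha^i(t,\bx):=\partial_{\tilde\mu}\mathcal H^{(p)}\big(\tilde\mu_{t,\bx},x_i,ND_{x_i}V_N(t,\bx)\big),\qquad 1\le i\le N,
\end{equation}
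where $\partial_{\tilde\mu}\mathcal H^{(x)}$ and $\partial_{\tilde\mu}\mathcal H^{(p)}$ are the two components of the Wasserstein gradient.

Liao and Mou \cite{LM} studied \eqref{HJB} on $\R^d$, for data that are displacement convex in the position and displacement concave in the momentum. From Hessian bounds on $V_N$ they constructed a global classical solution to the master equation of the associated potential mean field game of controls. They then used that solution to prove that \eqref{feedback} is an $O(1/N)$-Markovian Nash equilibrium for i.i.d.\ initial positions \cite[Proposition 7.3]{LM}.

This use of the master equation goes back to \cite{CDLL}. In a closed-loop game the opponents observe a deviation and react to it, and a smooth solution of the master equation shows that each reaction is $O(1/N)$. Without convexity or monotonicity such a solution need not exist. Near a shock, moving one player can change the probability of a macroscopic outcome by an amount of order one (see Section \ref{sec:sharp}). She then has an incentive to steer the population, and \eqref{feedback} takes no account of it.

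Two questions arise. Is \eqref{feedback} still an approximate equilibrium in every subgame, including those that start on a shock? Is there any quantitative relation between closed-loop equilibria and the mean field game when the master equation breaks down? We answer both when $\sigma>0$.
\begin{itemize}
\item For the feedback \eqref{feedback}, the regrets of all $N$ players add up to at most a constant, and each of them is $O(1/\log N)$, uniformly in the initial time and configuration (Theorem \ref{thm:particle}).
\item For an arbitrary bounded profile, the closed-loop and open-loop regrets are comparable up to errors with bounded sum (Theorem \ref{thm:compare}). The game need not be potential. The strategies may be path dependent, discontinuous and different for different players.
\item For data that depend smoothly on the measure, every closed-loop Nash equilibrium is $O(N^{-1/2})$-close to an $O(1/N)$-mean field equilibrium in the weak sense (Theorem \ref{thm:limit}).
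\end{itemize}
Theorem \ref{thm:sharp} and Remark \ref{rem:trivial} show that the algebraic rates are optimal.

\subsection{Our approach and related literature}
Given a profile, we add a \emph{spectator}: a player of zero weight who observes the game and optimizes against it. Her value is a random field $u_t(\cdot)$ solving a stochastic HJB equation. The individual noise makes this field smooth in her own position, however irregular the profile is. Its martingale part is therefore bounded in a Sobolev space, independently of $N$. By It\^o's isometry, the squared sensitivities of the whole field to the $N$ individual noises have a bounded sum. When the field is evaluated along the path of player $i$, it solves her best response equation up to terms containing only her own sensitivity and an error $O(1/N)$. Regret is quadratic in the error on the control, which yields an average rate $1/N$.

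To pass from the average to every player we use the potential structure. It gives a Harnack inequality, uniform in $N$, for the exchange of two initial positions.

Without monotonicity, Lacker \cite{Lacker} proved that limit points of closed-loop equilibria are weak mean field equilibria. This was extended to common noise in \cite{LL} and to interaction through the controls in \cite{Djete}. These works also relate the limits of closed-loop and open-loop approximate equilibria, a question going back to \cite{FL}. They use compactness and give no rate. The quantitative closed-loop results known to us need a smooth master field or a monotonicity condition \cite{CDLL,CJR,DLR,JM}, uniqueness and further structural conditions \cite{PT}, or strategies that are uniformly Lipschitz in the measure \cite{IZ}. Approximate equilibria can always be built from a given strong mean field equilibrium \cite{CD,DT}, but those strategies are tied to its initial law.

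For nonconvex mean field control without common noise, the value function is smooth and the particle feedbacks converge on an open dense set \cite{CJMS,CS}. These results do not describe the feedback near shocks. The selection of minimizers of the potential is studied for linear-quadratic and submodular games in \cite{CeD,Sel}, and limits of $\alpha$-potential games in \cite{GWZ}.

Several of our tools are borrowed. That only few players can be pivotal under independent noise is known in game theory \cite{AS,FLP}, and averaging over the deviating player is a key step in \cite{Lacker}. Stochastic HJB equations are due to Peng \cite{Peng}, and we remove the common noise by the shift used in \cite{CDLL}. The description of best responses by backward equations is classical \cite{EPQ}. Estimates on $V_N$ in a single particle variable appear in \cite{CDJM,DJS}. Harnack inequalities by coupling and change of measure come from \cite{ATW}.

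Section \ref{sec:main} contains the assumptions and the main results. Section \ref{sec:spec} constructs the spectator's field and Section \ref{sec:regret} estimates the regrets. Section \ref{sec:particle} treats the feedback \eqref{feedback}, Section \ref{sec:limit} the mean field limit, and Section \ref{sec:sharp} the lower bounds.

\section{Notations, assumptions and main results}\label{sec:main}
Let $\T^d=\R^d/2\pi\mathbb Z^d$. Functions on $\T^d$ are identified with periodic functions. We fix $T>0$, scalars $\sigma>0$ and $\sigma_0\ge0$, and the integer
\[
m:=\lfloor d/2\rfloor+4,
\]
so that the Sobolev space $\mathsf H^m(\T^d)$ embeds in $C^3(\T^d)$. For probability measures on $\T^d$ or $\T^d\times\R^d$, put
\[
\dd_k(\lambda,\lambda'):=\sup\Big\{\int f\,d(\lambda-\lambda'):\ \|f\|_{C^k}\le1\Big\}.
\]
The game is given by a Hamiltonian $H(x,p,\nu)$ and a terminal cost $G(x,\mu)$, where $\nu\in\mathcal P(\T^d\times\R^d)$ is a law of position and control and $\mu\in\mathcal P(\T^d)$.

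\begin{assumption}\label{A1}
There are constants $K$ and $(K_R)_{R>0}$ such that, for all values of the arguments:
\begin{enumerate}
\item $-KI_d\le D^2_{pp}H\le-K^{-1}I_d$ and $|D_xH|\le K(1+|p|)$;
\item $\|H(\cdot,\cdot,\nu)\|_{C^{m+2}(\T^d\times B_R)}\le K_R$ and $\|G(\cdot,\mu)\|_{C^{m+2}}\le K$;
\item $|G(x,\mu)-G(x,\mu')|\le K\dd_1(\mu,\mu')$, and
\[
|H(x,p,\nu)-H(x,p,\nu')|+|D_pH(x,p,\nu)-D_pH(x,p,\nu')|\le K(1+|p|)\,\dd_1(\nu,\nu').
\]
\end{enumerate}
\end{assumption}

Throughout, $C,c>0$ depend only on $d,T,\sigma$ and the constants in the assumptions. They never depend on $N$, on the initial condition or on the strategies.

Define the Lagrangian and the Fenchel gap by
\[
L(x,a,\nu):=\sup_p\{H(x,p,\nu)-a\cdot p\},\qquad
\mathcal R(x,a,p,\nu):=L(x,a,\nu)+a\cdot p-H(x,p,\nu).
\]
Then $K^{-1}I_d\le D^2_{aa}L\le KI_d$, and the supremum is attained at a point with $|p|\le C(1+|a|)$. Hence $c|a|^2-C\le L\le C(1+|a|^2)$ and
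\begin{gather}
\frac1{2K}|a-D_pH(x,p,\nu)|^2\le\mathcal R(x,a,p,\nu)\le\frac K2|a-D_pH(x,p,\nu)|^2,\label{gap}\\
|L(x,a,\nu)-L(x',a,\nu')|\le C(1+|a|)\big(|x-x'|+\dd_1(\nu,\nu')\big).\label{Llip}
\end{gather}

\paragraph{The $N$-player game.}
Fix $N\ge2$ and $(t_0,\bx)$. Let $(\Omega,\mathbb F,\PP)$ carry independent $d$-dimensional Brownian motions $B^1,\dots,B^N,W^0$ started at time $t_0$, with their augmented filtration. Set $X^i_t=x_i+\sigma B^i_t+\sigma_0W^0_t$. A \emph{strategy} is a bounded progressive $\R^d$-valued process, that is, a bounded nonanticipative function of all the positions and of the common noise. Its bound may depend on $N$.

For a profile $\alpha=(\alpha^1,\dots,\alpha^N)$, let $\PP^\alpha$ be the Girsanov measure under which
\[
dX^i_t=\alpha^i_tdt+\sigma dW^i_t+\sigma_0dW^0_t
\]
with independent Brownian motions $W^0,\dots,W^N$. They have the martingale representation property in $\mathbb F$. We write $\E$ and $\E_t$ for expectation and conditional expectation given $\mathcal F_t$ under $\PP^\alpha$. Put
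\[
\nu_t:=\frac1N\sum_j\delta_{(X^j_t,\alpha^j_t)},\qquad
\nu^i_t:=\frac1{N-1}\sum_{j\ne i}\delta_{(X^j_t,\alpha^j_t)},
\]
with first marginals $\mu_t$ and $\mu^i_t$. Note that $\dd_1(\nu_t,\nu^i_t)\le2/N$. The cost and the \emph{closed-loop regret} of player $i$ are
\[
J^i(\alpha):=\E\Big[\int_{t_0}^TL(X^i_t,\alpha^i_t,\nu^i_t)dt+G(X^i_T,\mu^i_T)\Big],\qquad
\eps_i:=J^i(\alpha)-\inf_\beta J^i(\beta,\alpha^{-i}).
\]
The profile is a closed-loop Nash equilibrium if all $\eps_i$ vanish.

In an open-loop deviation the opponents do not react. For a strategy $\beta$, let $X^\beta_t=x_i+\int_{t_0}^t\beta_sds+\sigma W^i_t+\sigma_0W^0_t$ and define, still under $\PP^\alpha$,
\[
J^{i,\rm o}(\beta):=\E\Big[\int_{t_0}^TL(X^\beta_t,\beta_t,\nu^i_t)dt+G(X^\beta_T,\mu^i_T)\Big],\qquad
\eps^{\rm o}_i:=J^i(\alpha)-\inf_\beta J^{i,\rm o}(\beta).
\]

The potential structure is that of \cite[Assumption 2.6]{LM}, with all displacement convexity and concavity requirements removed.

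\begin{assumption}\label{A2}
There are continuously differentiable $\mathcal H:\mathcal P_2(\T^d\times\R^d)\to\R$ and $U:\mathcal P(\T^d)\to\R$ such that:
\begin{enumerate}
\item $\partial_\mu U(\mu,x)=D_xG(x,\mu)$ and, with $\breve\mu:=(x,\partial_{\tilde\mu}\mathcal H^{(p)}(\tilde\mu,x,p))\sharp\tilde\mu$,
\[
\partial_{\tilde\mu}\mathcal H^{(p)}(\tilde\mu,x,p)=D_pH(x,p,\breve\mu),\qquad
\partial_{\tilde\mu}\mathcal H^{(x)}(\tilde\mu,x,p)=D_xH(x,p,\breve\mu);
\]
\item $\partial_\mu U$ is Lipschitz, and so is $\partial_{\tilde\mu}\mathcal H$ when all momenta are restricted to a ball. The measures carry the distance $\mathcal W_2$.
\end{enumerate}
\end{assumption}

For example, both assumptions hold for $H=-\frac12|p|^2+\frac{\delta F}{\delta\mu}(\mu,x)$ and $G=\frac{\delta U}{\delta\mu}$, with arbitrary smooth functionals $F$ and $U$. In that case $\mathcal H(\tilde\mu)=-\frac12\int|p|^2d\tilde\mu+F(\mu)$, where $\mu$ is the first marginal, and \eqref{feedback} is the optimal feedback of the $N$-particle control problem.

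Our first result is proved in Section \ref{sec:particle}.

\begin{theorem}\label{thm:particle}
Suppose Assumptions \ref{A1} and \ref{A2} and $\sigma>0$. Let $\eps_i(t_0,\bx)$ be the closed-loop regrets of the feedback \eqref{feedback}. For all $N\ge2$ and all $(t_0,\bx)$,
\begin{equation}\label{main}
\sum_{i=1}^N\eps_i(t_0,\bx)\le C,\qquad \max_{1\le i\le N}\eps_i(t_0,\bx)\le\frac C{\log N}.
\end{equation}
Moreover, there is $\gamma>0$, independent of $N,t_0,\bx$, such that $\eps_i(t_0,\bx)\le C(r^2+n^{-\gamma})$ whenever $n$ of the initial positions lie within distance $r$ of $x_i$.
\end{theorem}

By symmetry, the expected regret of each player is at most $C/N$ for exchangeable initial positions. This is the rate obtained in \cite{LM} under displacement convexity.

The next result needs no potential. It is proved in Section \ref{sec:regret}.

\begin{theorem}\label{thm:compare}
Suppose Assumption \ref{A1} and $\sigma>0$. For every profile $\alpha$ there are a progressive random vector field $a_t$ with $\|a_t\|_{C^m}\le C$ and numbers $\iota_i\ge0$ with
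\[
\sum_{i=1}^N\iota_i\le C
\]
such that the following holds. With $\rho_i:=\E\int_{t_0}^T|\alpha^i_t-a_t(X^i_t)|^2dt$, each of the three numbers
\[
\eps_i+\iota_i,\qquad \eps_i^{\rm o}+\iota_i,\qquad \rho_i+\iota_i
\]
is at most $C$ times any other. In particular, every closed-loop Nash equilibrium satisfies $\sum_i(\rho_i+\eps^{\rm o}_i)\le C$.
\end{theorem}

The constants do not involve the bounds of the strategies. The theorem thus gives an a priori estimate, uniform in $N$, for the equilibrium generated by any classical solution of the Nash system with bounded gradient.

\paragraph{The mean field game.}
Take the product of $(\Omega,\mathbb F,\PP^\alpha)$ with a space carrying a Brownian motion $\bar W$ and an independent variable $\bar x$ of law $\mu_{t_0}$. A \emph{control} is a bounded process $\beta$, progressive for the product filtration. Its state is $\bar X^\beta_t=\bar x+\int_{t_0}^t\beta_sds+\sigma\bar W_t+\sigma_0W^0_t$. An \emph{environment} is an $\mathbb F$-progressive process $\lambda$ with values in $\mathcal P(\T^d\times\R^d)$. Put
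\[
I(\beta,\lambda):=\E\Big[\int_{t_0}^TL(\bar X^\beta_t,\beta_t,\lambda_t)dt+G(\bar X^\beta_T,\lambda_T)\Big],
\]
where $G$ is evaluated at the first marginal. We call $\bar\alpha$ a \emph{weak $\eps$-mean field equilibrium} if
\[
I(\bar\alpha,\bar\nu)\le\inf_\beta I(\beta,\bar\nu)+\eps,\qquad
\bar\nu_t:=\operatorname{Law}\big(\bar X^{\bar\alpha}_t,\bar\alpha_t\,\big|\,\mathcal F_T\big).
\]
The product structure makes $\bar\nu$ an environment. We write $\bar\mu_t$ for its first marginal. As in \cite{CDL,Lacker}, ``weak'' means that the common information may be larger than that of $W^0$.

\begin{theorem}\label{thm:limit}
Suppose Assumption \ref{A1} with $\dd_m$ in place of $\dd_1$, and $\sigma>0$. Let $\alpha$ be any profile and $\delta:=\frac1N(1+\sum_i\eps_i)$. There is a weak $C\delta$-mean field equilibrium such that
\begin{equation}\label{close}
\sup_t\E\,\dd_m(\mu_t,\bar\mu_t)^2+\E\int_{t_0}^T\dd_m(\nu_t,\bar\nu_t)^2dt\le C\delta.
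\end{equation}
If $\alpha$ is a closed-loop Nash equilibrium, then $\delta=1/N$ and
\begin{equation}\label{tails}
\sup_t\E\exp\big(cN\dd_m(\mu_t,\bar\mu_t)^2\big)\le C.
\end{equation}
\end{theorem}

The stronger Lipschitz condition holds when the linear derivatives of the data in the measure are bounded in $C^m$. Finally, we have the following lower bounds.

\begin{theorem}\label{thm:sharp}
Let $d=1$, $\sigma=1$, $\sigma_0=0$ and $H=-p^2/2$. For every odd $k\ge1$ there is a smooth terminal cost, satisfying all the assumptions above, for which the feedback \eqref{feedback} obeys
\[
\sup_{\bx}\eps_1(0,\bx)\ge cN^{-1/k},\qquad \sup_{\bx}\max_i\eps^{\rm o}_i(0,\bx)\le Ce^{-cN}
\]
for all large $N$. For $k=1$ one has $\sum_i\eps_i(0,\mathbf 0)\ge c$. Here the constants depend on the example.
\end{theorem}

\begin{remark}
The results concern the torus and use $\sigma>0$ throughout, whereas \cite{LM} also covers $\R^d$ and $\sigma=0$. Theorem \ref{thm:limit} bounds the distance to an approximate mean field equilibrium. A rate towards an exact one needs a stability property of the limit game, as in Remark \ref{rem:monotone}. We do not claim that exact Nash equilibria select minimizers of the potential. We do not know whether the logarithm in \eqref{main} is attained by a single set of data.
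\end{remark}

\section{The spectator and the verification results}\label{sec:spec}
Fix a profile and work under $\PP^\alpha$. For an environment $\lambda$, define the data in the frame moving with the common noise:
\[
h_t(y,p):=H(y+\sigma_0W^0_t,p,\lambda_t),\qquad g(y):=G(y+\sigma_0W^0_T,\lambda_T).
\]

\begin{lemma}\label{lem:field}
Suppose Assumption \ref{A1}. There are progressive random fields $u,Z^0,\dots,Z^N$ such that, in $\mathsf H^m$,
\begin{equation}\label{BSPDE}
du_t=-\Big[\frac{\sigma^2}2\Delta u_t+h_t(\cdot,Du_t)\Big]dt+\sum_{j=0}^NZ^j_t\cdot dW^j_t,\qquad u_T=g,
\end{equation}
and, for every $t$, almost surely,
\begin{equation}\label{bessel}
\|u_t\|_{W^{m+2,\infty}}\le C,\qquad \sum_{j=0}^N\E_t\int_t^T\|Z^j_s\|^2_{\mathsf H^m}ds\le C.
\end{equation}
\end{lemma}

\begin{proof}
First replace $h_t(y,p)$ by $h_t(y,\chi(p))$, where $\chi$ is smooth, compactly supported, equal to the identity on $B_R$, and $|\chi(p)|\le|p|$. Let $Q_t=e^{t\sigma^2\Delta/2}$ and consider
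\begin{equation}\label{mild}
u_t=\E_t\Big[Q_{T-t}g+\int_t^TQ_{s-t}h_s(\cdot,Du_s)ds\Big].
\end{equation}
We have $\|Q_tf\|_{C^l}\le Ct^{-1/2}\|f\|_{C^{l-1}}$ for $t\le T$. Thus the right side of \eqref{mild} is a contraction for the norm $\sup_te^{-\kappa(T-t)}\|u_t\|_{L^\infty(\Omega;C^1)}$ when $\kappa$ is large.

For $2\le l\le m+2$, the chain rule bounds $\|h_s(\cdot,Du)\|_{C^{l-1}}$ by a constant times $\|u\|_{C^l}$ plus a polynomial in $\|u\|_{C^{l-1}}$. By induction on $l$, the Picard iterates started from zero are bounded in the corresponding weighted $C^l$ norms. The fixed point therefore satisfies the first bound in \eqref{bessel}, with a constant depending on $R$.

Taking Fourier coefficients in \eqref{mild} shows that
\[
\mathcal M_t:=u_t+\int_{t_0}^t\Big[\frac{\sigma^2}2\Delta u_s+h_s(\cdot,Du_s)\Big]ds
\]
is a martingale. It is bounded in $\mathsf H^m$. Representing each Fourier coefficient gives \eqref{BSPDE}, and It\^o's isometry gives
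\[
\sum_{j=0}^N\E_t\int_t^T\|Z^j_s\|^2_{\mathsf H^m}ds=\E_t\|\mathcal M_T-\mathcal M_t\|^2_{\mathsf H^m}\le C.
\]

It remains to remove the cutoff. Since $m>d/2+3$, the maps $(f,y)\mapsto f(y)$ and $(f,y)\mapsto Df(y)$ are $C^2$ on $\mathsf H^m\times\R^d$, and It\^o's formula in Hilbert space applies to them. Let $\xi$ solve
\[
d\xi_s=D_ph_s(\xi_s,Du_s(\xi_s))ds+\sigma d\bar W_s,\qquad \xi_t=y.
\]
Then $Du_s(\xi_s)+\int_t^sD_yh_r(\xi_r,Du_r(\xi_r))dr$ is a martingale. As $|D_yh|\le K(1+|p|)$, Gronwall's inequality bounds $|Du|$ independently of $R$. Choose $R$ larger than this bound.
\end{proof}

We record the It\^o formula just used. If $d\xi_t=\beta_tdt+\sigma dW^i_t$ with $1\le i\le N$, then
\begin{equation}\label{IW}
d[u_t(\xi_t)]=\big[\beta_t\cdot Du_t-h_t(\cdot,Du_t)+\sigma\dv Z^i_t\big](\xi_t)\,dt
+\sigma Du_t(\xi_t)\cdot dW^i_t+\sum_{j=0}^NZ^j_t(\xi_t)\cdot dW^j_t.
\end{equation}
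If $\xi$ is driven by the independent noise $\bar W$, the divergence term is absent. This gives the verification identity
\begin{equation}\label{verif}
I(\beta,\lambda)=\E\,u_{t_0}(\bar x)+\E\int_{t_0}^T\mathcal R\big(\bar X^\beta_t,\beta_t,Du_t(\bar X^\beta_t-\sigma_0W^0_t),\lambda_t\big)dt.
\end{equation}
Hence the spectator's optimal feedback is
\begin{equation}\label{spectator}
a_t(x):=D_pH\big(x,Du_t(x-\sigma_0W^0_t),\lambda_t\big),\qquad \|a_t\|_{C^m}\le C.
\end{equation}

From now on $u$, $Z$ and $a$ refer to the environment $\lambda=\nu$, unless stated otherwise. We define the influence of player $i$ by
\[
\iota_i(t):=\frac1N+\E_t\int_t^T\|Z^i_s\|^2_{C^2}ds,\qquad \iota_i:=\iota_i(t_0).
\]
By \eqref{bessel},
\begin{equation}\label{influence}
\sum_{i=1}^N\iota_i(t)\le C.
\end{equation}
We also put
\[
\xi^i_t:=X^i_t-\sigma_0W^0_t,\qquad P^i_t:=Du_t(\xi^i_t),\qquad r^i_t:=\mathcal R(X^i_t,\alpha^i_t,P^i_t,\nu^i_t).
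\]
From \eqref{gap} and $\dd_1(\nu_t,\nu^i_t)\le2/N$ we obtain
\begin{equation}\label{r-rho}
r^i_t\le C|\alpha^i_t-a_t(X^i_t)|^2+CN^{-2},\qquad |\alpha^i_t-a_t(X^i_t)|^2\le Cr^i_t+CN^{-2}.
\end{equation}

\section{A priori estimates on the regrets}\label{sec:regret}
In this section $i$ is fixed, and Assumption \ref{A1} is in force.

\subsection{Closed-loop deviations}
We first restrict the deviations to a ball. Let
\[
H^M(x,p,\nu):=\min_{|a|\le M}\{L(x,a,\nu)+a\cdot p\},\qquad \mathcal R^M:=L+a\cdot p-H^M.
\]
Take $M\ge\|\alpha^i\|_\infty$ so large that $H^M=H$ for $|p|\le\|Du\|_\infty$. By strong convexity of $L$, the minimizer $D_pH^M$ is $K$-Lipschitz in $p$. For $|a|\le M$, the function $p\mapsto\mathcal R^M$ is thus nonnegative with a $K$-Lipschitz gradient. It follows that $|D_p\mathcal R^M|^2\le2K\mathcal R^M$ and
\begin{equation}\label{triangle}
\mathcal R^M(x,a,p',\nu)\le2\mathcal R^M(x,a,p,\nu)+K|p-p'|^2.
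\end{equation}

Consider the backward equation with Lipschitz driver
\begin{equation}\label{BSDE}
dv_t=\big[\alpha^i_t\cdot\zeta_t-H^M(X^i_t,\zeta_t,\nu^i_t)\big]dt+\sigma\zeta_t\cdot dW^i_t+\sum_{0\le j\le N,\ j\ne i}\tilde\zeta^j_t\cdot dW^j_t,
\qquad v_T=G(X^i_T,\mu^i_T).
\end{equation}
It has a unique square integrable solution \cite{EPQ}. Linearizing the driver at $\zeta=0$ gives
\[
|v|\le\|G\|_\infty+T\|H(\cdot,0,\cdot)\|_\infty\le C.
\]
In particular, the martingale part of $v$ is in BMO.

For $|\beta|\le M$, Girsanov's theorem gives
\[
J^i(\beta,\alpha^{-i})=v_{t_0}+\E^{\PP^{(\beta,\alpha^{-i})}}\int_{t_0}^T\mathcal R^M(X^i_t,\beta_t,\zeta_t,\nu^i_t)dt.
\]
The integrand vanishes for $\beta_t=D_pH^M(X^i_t,\zeta_t,\nu^i_t)$. Therefore, with $q_t:=\mathcal R^M(X^i_t,\alpha^i_t,\zeta_t,\nu^i_t)$,
\begin{equation}\label{regret}
\E\int_{t_0}^Tq_tdt=J^i(\alpha)-\inf_{|\beta|\le M}J^i(\beta,\alpha^{-i})\ \uparrow\ \eps_i\qquad\text{as }M\to\infty.
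\end{equation}

\begin{lemma}\label{lem:closed}
With a constant independent of $M$, for every $t$,
\begin{equation}\label{closed}
\E_t\int_t^T\max(q_s,r^i_s)ds\le C\iota_i(t)+C\E_t\int_t^T\min(q_s,r^i_s)ds.
\end{equation}
\end{lemma}

\begin{proof}
Let $y_t=v_t-u_t(\xi^i_t)$ and $z_t=\zeta_t-P^i_t$. Then $|y|\le C$ and $|y_T|\le C/N$. Subtracting \eqref{IW} from \eqref{BSDE} gives $dy=(q-r^i+e)dt+d\mathcal M$, where
\[
e_t=H(X^i_t,P^i_t,\nu_t)-H(X^i_t,P^i_t,\nu^i_t)-\sigma\dv Z^i_t(\xi^i_t),\qquad |e_t|\le C\big(N^{-1}+\|Z^i_t\|_{C^1}\big).
\]
The coefficient of $dW^i$ in the martingale $\mathcal M$ is $\sigma z_t-Z^i_t(\xi^i_t)$. Hence
\[
\frac d{dt}\langle\mathcal M\rangle_t\ge\frac{\sigma^2}2|z_t|^2-\|Z^i_t\|^2_{C^0}.
\]
Applying \eqref{triangle} in both directions gives
\begin{equation}\label{qr}
|q-r^i|\le\min(q,r^i)+K|z|^2.
\end{equation}

Let $\varphi(y)=\cosh(\kappa y)-1$ with $\kappa=8K/\sigma^2$. Then $\varphi''\ge\kappa^2$ and $K|\varphi'|\le\sigma^2\varphi''/8$. On the range of $y$ we also have $\varphi''\le C$ and $|\varphi'|^2\le C\varphi$. It\^o's formula yields
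\[
\varphi(y_t)+\frac{\sigma^2\kappa^2}8\E_t\int_t^T|z_s|^2ds
\le C\iota_i(t)+C\E_t\int_t^T\big[\min(q_s,r^i_s)+\varphi(y_s)\big]ds.
\]
Use this at all later times, condition on $\mathcal F_t$, and apply Gronwall's inequality to remove the last term. Then \eqref{qr} gives \eqref{closed}.
\end{proof}

\subsection{Open-loop deviations}
\begin{lemma}\label{lem:open}
With $R_i:=\E\int_{t_0}^Tr^i_tdt$, we have
\[
\tfrac12R_i-C\iota_i\le\eps^{\rm o}_i\le\tfrac32R_i+C\iota_i.
\]
\end{lemma}

\begin{proof}
For a strategy $\beta$, put $\xi^\beta=X^\beta-\sigma_0W^0$ and
\[
R(\beta):=\E\int_{t_0}^T\mathcal R\big(X^\beta_t,\beta_t,Du_t(\xi^\beta_t),\nu^i_t\big)dt,
\]
so that $R(\alpha^i)=R_i$. By \eqref{IW}, uniformly in $\beta$,
\begin{equation}\label{open}
J^{i,\rm o}(\beta)=u_{t_0}(x_i)+R(\beta)+\sigma\E\int_{t_0}^T\dv Z^i_t(\xi^\beta_t)dt+O(N^{-1}).
\end{equation}
The field $b^i_t(y):=D_pH(y+\sigma_0W^0_t,Du_t(y),\nu^i_t)$ is bounded and $C$-Lipschitz. By \eqref{gap},
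\[
\E\int_{t_0}^T|\beta_t-b^i_t(\xi^\beta_t)|^2dt\le2KR(\beta).
\]
The processes $\xi^\beta$ and $\xi^i$ have the same noise, so Gronwall's inequality gives $\E\sup_t|\xi^\beta_t-\xi^i_t|^2\le C(R_i+R(\beta))$. Subtract \eqref{open} for $\beta$ from the same identity for $\alpha^i$. The Cauchy--Schwarz inequality gives
\begin{align*}
\big|J^i(\alpha)-J^{i,\rm o}(\beta)-R_i+R(\beta)\big|
&\le C\iota_i^{1/2}\big(R_i+R(\beta)\big)^{1/2}+CN^{-1}\\
&\le\tfrac12\big(R_i+R(\beta)\big)+C\iota_i.
\end{align*}
The upper bound follows. For the lower bound, let $\beta$ be generated by the feedback $b^i$, so that $R(\beta)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:compare}]
Take $a$ from \eqref{spectator}, and recall \eqref{influence}. By \eqref{r-rho}, $R_i+\iota_i$ is comparable to $\rho_i+\iota_i$. By Lemma \ref{lem:open}, it is comparable to $\eps^{\rm o}_i+\iota_i$. Lemma \ref{lem:closed} at $t=t_0$ and \eqref{regret} show, as $M\to\infty$, that it is comparable to $\eps_i+\iota_i$.
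\end{proof}

\section{Approximating Markov perfect equilibria with particle systems}\label{sec:particle}
In this section Assumptions \ref{A1} and \ref{A2} hold and $\alpha$ is the feedback \eqref{feedback}. Norms on $(\R^d)^N$ are Euclidean, and $D_i=D_{x_i}$.

\subsection{The total regret}
Put $S:=NV_N$ and $\mathcal H_N(\bx,\mathbf p):=N\mathcal H(\frac1N\sum_j\delta_{(x_j,p_j)})$. Then \eqref{HJB} and \eqref{feedback} read
\begin{equation}\label{S}
\partial_tS+\mathcal AS+\mathcal H_N(\bx,DS)=0,\qquad \alpha=D_{\mathbf p}\mathcal H_N(\bx,DS).
\end{equation}
Our assumptions give $|D_{x_i}\mathcal H_N|+|D_{p_i}\mathcal H_N|\le C(1+|p_i|)$. They also show that $D_{\mathbf p}\mathcal H_N$ is Lipschitz in $(\bx,\mathbf p)$ on each set $\{\max_j|p_j|\le R\}$, uniformly in $N$. Indeed, the distance $\mathcal W_2$ between two empirical measures is at most $N^{-1/2}$ times the Euclidean distance between the configurations.

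Cut off each $p_j$ as in Lemma \ref{lem:field}. Since $\mathcal A$ is uniformly elliptic, Schauder theory gives a solution with $S$ and $DS$ continuous up to time $T$ and of class $C^{1,2}$ before $T$. The derivatives satisfy
\begin{equation}\label{DS}
(\partial_t+\mathcal A+\alpha\cdot D)D_iS+D_{x_i}\mathcal H_N(\bx,DS)=0.
\end{equation}
As in \cite[Proposition 5.2]{LM}, the maximum principle bounds $D_iS$ independently of $N$ and of the cutoff. We can therefore remove the cutoff, and
\begin{equation}\label{grad}
|D_iS|+|\alpha^i|\le C,\qquad 1\le i\le N.
\end{equation}
This is the unique classical solution with bounded gradient. In particular it is symmetric under permutations of the particles.

\begin{lemma}\label{lem:total}
For every $(t_0,\bx)$,
\[
\sum_{i=1}^N\sup_t\E|D_iS(t,X_t)-P^i_t|^2\le C,\qquad \sum_{i=1}^N\eps_i(t_0,\bx)\le C.
\]
\end{lemma}

\begin{proof}
Let $Y^i_t=D_iS(t,X_t)$. The measure $\breve\mu$ associated with $\tilde\mu_{t,X_t}$ is $\nu_t$. By Assumption \ref{A2} and \eqref{DS}, the process $Y^i$ has drift $-D_xH(X^i,Y^i,\nu)$, and
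\[
\alpha^i_t=D_pH(X^i_t,Y^i_t,\nu_t),\qquad Y^i_T=D_xG(X^i_T,\mu_T)=P^i_T.
\]
By It\^o's formula for $Du_t(\xi^i_t)$, the drift of $P^i$ is
\[
-D_xH(X^i,P^i,\nu)+D^2u(\xi^i)\big[D_pH(X^i,Y^i,\nu)-D_pH(X^i,P^i,\nu)\big]+\sigma D\dv Z^i(\xi^i).
\]
Since $Y^i$, $P^i$ and $D^2u$ are bounded,
\[
|Y^i_t-P^i_t|\le C\E_t\int_t^T\big(|Y^i_s-P^i_s|+\|Z^i_s\|_{C^2}\big)ds.
\]
Gronwall's inequality gives $\sup_t\E|Y^i_t-P^i_t|^2\le C\iota_i$, hence $\rho_i\le C\iota_i$. Theorem \ref{thm:compare} gives $\eps_i\le C\iota_i$, and we sum over $i$.
\end{proof}

\subsection{The regret of a single player}
We first describe the effect of moving one or two particles. Let $\by(t)\in(\R^d)^N$ be affine in time, with at most two nonzero components and $|\by|\le C$. Put
\[
w(t,\bx):=S(t,\bx+\by(t))-S(t,\bx),\qquad \theta(t,\bx):=\alpha(t,\bx+\by(t))-\alpha(t,\bx).
\]
Subtract the two copies of \eqref{S} and expand $\mathcal H_N$ to first order in $\mathbf p$. With \eqref{grad}, this gives
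\begin{equation}\label{w}
\begin{gathered}
|w|\le C|\by|,\qquad |\theta|\le C(|\by|+|Dw|),\\
|(\partial_t+\mathcal A+\alpha\cdot D)w|\le C\big(|\by|+|\dot\by|+|Dw|^2\big).
\end{gathered}
\end{equation}
The potential structure enters here: the joint reaction $\theta$ of all $N$ players is controlled by the gradient of one bounded scalar function.

\begin{lemma}\label{lem:layer}
For all $i$, all $\bx$ and $0\le t\le t+h\le T$,
\[
0\le\eps_i(t,\bx)\le Ch+\E_{t,\bx}\,\eps_i(t+h,X_{t+h}),
\]
where $\E_{t,\bx}$ refers to the game started from $(t,\bx)$. In particular $\eps_i(t,\bx)\le C(T-t)$.
\end{lemma}

\begin{proof}
For the Markov profile $\alpha$, the solution of \eqref{BSDE} is $v(t,X_t)$, with $\zeta_t=D_iv(t,X_t)$, where
\[
\partial_tv+\mathcal Av+\sum_{j\ne i}\alpha^j\cdot D_jv+H^M\big(x_i,D_iv,\nu^i(t,\bx)\big)=0,\qquad v(T,\bx)=G(x_i,\mu^i).
\]
For fixed $N$ and $M$, this equation has a solution that is classical before $T$ and has a bounded gradient. We claim that $|D_iv|\le C$, uniformly in $N$ and $M$.

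Let $\E^*$ refer to the profile in which player $i$ uses $\beta=D_pH^M(x_i,D_iv,\nu^i)$. Under this profile, the bounded process $v(s,X_s)$ has drift $-L(X^i,\beta,\nu^i)$. Since $L\ge c|\beta|^2-C$, we get $\E^*\int_t^T(|L|+|\beta|^2)ds\le C$. It\^o's formula for $v^2$ then gives
\begin{equation}\label{energy}
\E^*\int_t^T|Dv|^2ds\le C.
\end{equation}

Let $\by$ be constant, with a single nonzero component $y$ in position $i$. It\^o's formula for $w^2$ and \eqref{w} give
\[
\sigma^2\E^*\int_t^T|Dw|^2ds\le C|y|^2+C|y|\,\E^*\int_t^T\big(|Dw|^2+|\beta-\alpha^i||Dw|\big)ds.
\]
For small $|y|$, the terms containing $Dw$ can be absorbed. Hence $\E^*\int_t^T|\theta|^2ds\le C|y|^2$.

Write $v^y=v(\cdot,\cdot+\by)$ and $\nu^{i,y}=\nu^i(\cdot,\cdot+\by)$, so that $\dd_1(\nu^{i,y},\nu^i)\le C|\theta|$. In the equation for $v^y$, bound $H^M$ from above by choosing the action $\beta$. It\^o's formula gives
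\[
v^y(t,\bx)\le\E^*\Big[\int_t^T\big(L(X^i+y,\beta,\nu^{i,y})+|\theta||Dv^y|\big)ds+G(X^i_T+y,\mu^i_T)\Big],
\]
with equality for $y=0$. By \eqref{Llip},
\[
v^y(t,\bx)-v(t,\bx)\le C|y|\Big(1+\E^*\int_t^T|Dv^y|^2ds\Big)^{1/2}.
\]
Divide by $|y|$ and let $y\to0$, with $N$ and $M$ fixed. Dominated convergence and \eqref{energy} prove the claim.

For $M$ large the constraint is therefore inactive, and $v$ does not depend on $M$. By \eqref{regret},
\[
\eps_i(t,\bx)=\E_{t,\bx}\int_t^T\mathcal R\big(X^i_s,\alpha^i_s,D_iv(s,X_s),\nu^i_s\big)ds.
\]
The integrand lies between $0$ and $C$, and the Markov property concludes the proof.
\end{proof}

\begin{lemma}\label{lem:harnack}
There is $\gamma\in(0,1)$, independent of $N$, with the following property. Let $\bx'$ be obtained from $\bx$ by exchanging two positions at distance at most $r$. For every measurable $f:(\T^d)^N\to[0,1]$ and $0<h\le T-t$,
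\[
\E_{t,\bx}f(X_{t+h})\le Ce^{Cr^2/h}\big(\E_{t,\bx'}f(X_{t+h})\big)^\gamma.
\]
\end{lemma}

\begin{proof}
Choose lifts of the two positions that realize their distance, and put
\[
\by(s)=\Big(1-\frac{s-t}h\Big)(\bx'-\bx),\qquad t\le s\le t+h.
\]
Then $|\by|+\int|\dot\by|ds\le C$ and $\int|\dot\by|^2ds\le2r^2/h$. We work with the game started from $(t,\bx)$.

By \eqref{w}, for a large constant $\kappa$ the bounded process $e^{\kappa w(s,X_s)}$ has drift at least $c|Dw|^2-C(1+|\dot\by|)$. Consequently
\[
\E_s\int_s^{t+h}|\theta|^2ds'\le C,\qquad t\le s\le t+h.
\]
We use Khasminskii's lemma: if $A$ is the time integral of a nonnegative progressive process and $\E_s[A_T-A_s]\le C_0$ for all $s$, then $\E e^{A_T/(2C_0)}\le2$. It gives $\E\exp(c\int_t^{t+h}|\theta|^2ds)\le2$.

Let $\Theta=\sigma^{-1}(\theta-\dot\by)$, $W=(W^1,\dots,W^N)$ and
\[
\mathcal Z:=\exp\Big(\int_t^{t+h}\Theta\cdot dW-\frac12\int_t^{t+h}|\Theta|^2ds\Big).
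\]
Under the measure with density $\mathcal Z$, the process $X+\by$ solves the state equation with feedback $\alpha$ from $\bx'$. It equals $X$ at time $t+h$. Uniqueness in law gives $\E[\mathcal Zf(X_{t+h})]=\E_{t,\bx'}f(X_{t+h})$.

For a small constant $\eta>0$, the Cauchy--Schwarz inequality gives
\[
\E\mathcal Z^{-\eta}\le\Big(\E\exp\Big((2\eta^2+\eta)\int_t^{t+h}|\Theta|^2ds\Big)\Big)^{1/2}\le Ce^{Cr^2/h}.
\]
With $\gamma=\eta/(1+\eta)$, H\"older's inequality yields
\[
\E f\le\E\big[(\mathcal Zf)^\gamma\mathcal Z^{-\gamma}\big]\le(\E[\mathcal Zf])^\gamma(\E\mathcal Z^{-\eta})^{1-\gamma}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:particle}]
The first bound in \eqref{main} is Lemma \ref{lem:total}. Suppose that $n$ positions lie within distance $r$ of $x_i$, and let $0<h\le T-t_0$. By Lemma \ref{lem:total} at time $t_0+h$, one of the corresponding indices $j$ satisfies
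\[
\E_{t_0,\bx}\,\eps_j(t_0+h,X_{t_0+h})\le C/n.
\]
Let $\bx'$ be obtained by exchanging $x_i$ and $x_j$. By symmetry, the left side equals $\E_{t_0,\bx'}\eps_i(t_0+h,X_{t_0+h})$. Lemmas \ref{lem:layer} and \ref{lem:harnack} give
\[
\eps_i(t_0,\bx)\le Ch+Ce^{Cr^2/h}n^{-\gamma}.
\]
This also holds for $h>T-t_0$, by Lemma \ref{lem:layer}. Taking $h=r^2$, or $h\to0$ if $r=0$, proves the last assertion of the theorem.

Finally take $r=\operatorname{diam}\T^d$, $n=N$ and $h=C_1/\log N$. For $C_1$ large, the second term is at most $CN^{-\gamma/2}$. This proves the second bound in \eqref{main}.
\end{proof}

\section{The convergence of closed-loop Nash equilibria}\label{sec:limit}
The approximate mean field equilibrium is a continuum of independent spectators.

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Let $\bar X$ solve
\[
d\bar X_t=a_t(\bar X_t)dt+\sigma d\bar W_t+\sigma_0dW^0_t,\qquad \bar X_{t_0}=\bar x,
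\]
and set $\bar\alpha_t=a_t(\bar X_t)$ and $\bar\xi=\bar X-\sigma_0W^0$. Put
\[
A_t:=\sum_{i=1}^N\int_{t_0}^t|\alpha^i_s-a_s(X^i_s)|^2ds.
\]
Theorem \ref{thm:compare} gives $\E A_T\le CN\delta$.

\smallskip\noindent\emph{First step: the distance between the flows.}
Let $\eta_t=\frac1N\sum_i\delta_{\xi^i_t}-\operatorname{Law}(\bar\xi_t\,|\,\mathcal F_T)$ and $b_t=a_t(\cdot+\sigma_0W^0_t)$. Then $\eta_{t_0}=0$ and, in $\mathsf H^{-m}$,
\[
d\eta_t=\Big[\frac{\sigma^2}2\Delta\eta_t-\dv f_t\Big]dt-\frac\sigma N\sum_i\nabla\delta_{\xi^i_t}\cdot dW^i_t,
\qquad
f_t:=b_t\eta_t+\frac1N\sum_i\big(\alpha^i_t-a_t(X^i_t)\big)\delta_{\xi^i_t}.
\]
For the Fourier norm $\|\cdot\|$ of $\mathsf H^{-m}$,
\[
2\Big\langle\eta,\frac{\sigma^2}2\Delta\eta-\dv f\Big\rangle=-\sigma^2\|\nabla\eta\|^2+2\langle\nabla\eta,f\rangle\le\sigma^{-2}\|f\|^2.
\]
Since $\|b_t\|_{C^m}\le C$, we have $\|f_t\|^2\le C\|\eta_t\|^2+CN^{-1}\dot A_t$. Thus $y_t:=N\|\eta_t\|^2$ satisfies
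\begin{equation}\label{y}
dy_t\le C(1+y_t)dt+C\,dA_t+d\mathcal M_t,\qquad d\langle\mathcal M\rangle_t\le Cy_tdt,
\end{equation}
for a martingale $\mathcal M$. Gronwall's inequality gives $\E y_t\le CN\delta$. Moreover,
\[
\dd_m(\mu_t,\bar\mu_t)\le C\|\eta_t\|,\qquad
\dd_m(\nu_t,\bar\nu_t)\le C\|\eta_t\|+\frac CN\sum_i|\alpha^i_t-a_t(X^i_t)|,
\]
because composition with $x\mapsto(x,a_t(x))$ preserves bounded sets of $C^m$. This proves \eqref{close}.

\smallskip\noindent\emph{Second step: the regret in the mean field game.}
Let $\bar u$ be the field of Lemma \ref{lem:field} for the environment $\bar\nu$, and let $z_t=(D\bar u_t-Du_t)(\bar\xi_t)$. The process $(\bar u_t-u_t)(\bar\xi_t)$ has drift at most $C(|z_t|+\dd_m(\nu_t,\bar\nu_t))$ in absolute value. Its quadratic variation grows at rate at least $\sigma^2|z_t|^2$, and its terminal value is at most $K\dd_m(\mu_T,\bar\mu_T)$ in absolute value. It\^o's formula for its square, Gronwall's inequality and \eqref{close} give
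\[
\E\int_{t_0}^T|z_t|^2dt\le C\delta.
\]
By \eqref{verif} for $\bar u$ and \eqref{gap},
\[
I(\bar\alpha,\bar\nu)-\inf_\beta I(\beta,\bar\nu)\le C\E\int_{t_0}^T\big(|z_t|^2+\dd_m(\nu_t,\bar\nu_t)^2\big)dt\le C\delta.
\]

\smallskip\noindent\emph{Third step: the tails.}
For a Nash equilibrium, \eqref{regret} shows that $q=0$ almost everywhere, for each player. Lemma \ref{lem:closed}, \eqref{influence} and \eqref{r-rho} then give $\E_t[A_T-A_t]\le C$ for all $t$. By Khasminskii's lemma, $\E e^{cA_T}\le2$.

By \eqref{y}, for $C_1$ large and every $\kappa\in(0,1]$, the process
\[
\exp\big(\kappa e^{-C_1t}y_t-\kappa C_1A_t-C_1t\big)
\]
is a supermartingale. Take $\kappa$ small and apply the Cauchy--Schwarz inequality. This gives $\E e^{cy_t}\le C$, and \eqref{tails} follows.
\end{proof}

\begin{remark}\label{rem:monotone}
Suppose in addition that $L$ and $G$ are Lasry--Lions monotone. Let $\alpha^*$ be an exact mean field equilibrium on the same space, with flows $\nu^*,\mu^*$ and feedback $a^*$ given by \eqref{spectator}. Monotonicity yields
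\[
I(\bar\alpha,\nu^*)-I(\alpha^*,\nu^*)\le I(\bar\alpha,\bar\nu)-I(\alpha^*,\bar\nu)\le C\delta.
\]
By \eqref{verif} and \eqref{gap}, the left side dominates $c\,\E\int|\bar\alpha_t-a^*_t(\bar X_t)|^2dt$. Gronwall's inequality and \eqref{close} give $\sup_t\E\,\dd_m(\mu_t,\mu^*_t)^2\le C\delta$. In the monotone case we thus recover the rate $N^{-1/2}$ towards the exact equilibrium, for all closed-loop equilibria and without the master equation.
\end{remark}

\section{The optimality of the rates}\label{sec:sharp}
We use a game in which the population chooses between two symmetric outcomes. The players prefer one of them because of a common cost, which is invisible to the potential.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
\emph{First step: the data.}
Let $f(t,x)$ be the trigonometric polynomial in $x$ that solves $\partial_tf+\frac12f''=0$ with $f(0,x)=\sin^kx$. Put
\[
\phi:=\operatorname{arsinh}f(T,\cdot),\qquad h^\pm(t,\cdot):=e^{(T-t)\Delta/2}e^{\pm\phi},\qquad \ell:=\log(h^+/h^-).
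\]
The function $\phi$ is odd and nonconstant, and $h^+-h^-=2f$. By the strict Cauchy--Schwarz inequality, there is $\eta>0$ such that $h^+h^-\ge e^{6\eta}$ on $[0,T/2]\times\T$.

Let $\psi$ be smooth, even and convex, with $\psi(z)=|z|$ for $|z|\ge\eta$. Define
\[
U(\mu):=-\psi(\langle\phi,\mu\rangle),\qquad G^\pm(x,\mu):=-\psi'(\langle\phi,\mu\rangle)\,(\phi(x)\pm1).
\]
Both terminal costs satisfy our assumptions, with this $U$ and $\mathcal H(\tilde\mu)=-\frac12\int p^2d\tilde\mu$. The two games therefore have the same feedback $\alpha=-DS$. Reflection exchanges them, so their regrets satisfy
\begin{equation}\label{mirror}
\eps^-_i(0,\bx)=\eps^+_i(0,-\bx).
\end{equation}
We prove the theorem for $G^+$.

\smallskip\noindent\emph{Second step: regret controls influence.}
Let $J^\pm(t,\bx)$ be the cost of player $1$ under $\alpha$, and $v^\pm$ her best response value. These functions are smooth, and $\eps_1^\pm=J^\pm-v^\pm$ solves
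\[
(\partial_t+\mathcal A+\alpha\cdot D)\eps^\pm_1=-\tfrac12|\alpha^1+D_1v^\pm|^2,\qquad \eps^\pm_1(T,\cdot)=0.
\]
It is bounded by Lemma \ref{lem:layer}. It\^o's formula for $\eps_1^\pm$ and for its square gives
\[
\E\int_0^T\big(|\alpha^1+D_1v^\pm|^2+|D\eps_1^\pm|^2\big)dt\le C\eps_1^\pm(0,\bx).
\]
The same bound therefore holds for $\E\int|\alpha^1+D_1J^\pm|^2dt$. Now $J^--J^+=2\pi$, where $\pi(t,\bx):=\E_{t,\bx}\psi'(\langle\phi,\mu^1_T\rangle)$. With \eqref{mirror}, we obtain
\begin{equation}\label{lower}
\E_{0,\bx}\int_0^T|D_1\pi(t,X_t)|^2dt\le C\big(\eps^+_1(0,\bx)+\eps^+_1(0,-\bx)\big).
\end{equation}

\smallskip\noindent\emph{Third step: the two outcomes.}
Put $z=\langle\phi,\mu_T\rangle$ and $z^1=\langle\phi,\mu^1_T\rangle$, so that $|z-z^1|\le C/N$. The function $e^{-S}$ solves the backward heat equation. Hence $\PP^\alpha$ has density proportional to $e^{N\psi(z)}$ with respect to $\PP$. For large $N$, uniformly in the terminal positions,
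\[
e^{N\psi(z)}=2\cosh(Nz)+O(e^{2N\eta}),\qquad \psi'(z^1)e^{N\psi(z)}=2\sinh(Nz)+O(e^{2N\eta}).
\]
The $\PP$-expectation of $e^{\pm Nz}$ from $(t,\bx)$ is $\Pi^\pm=\prod_jh^\pm(t,x_j)$. For $t\le T/2$ we have $\Pi^++\Pi^-\ge2e^{3N\eta}$. On that interval, the expectations of the error terms and their $x_1$-derivatives are $O(e^{2N\eta})$, by the gradient bound for the heat kernel. With $\Lambda(t,\bx):=\sum_j\ell(t,x_j)$, it follows that
\begin{equation}\label{Dpi}
D_1\pi(t,\bx)=\frac{\ell'(t,x_1)}{2\cosh^2(\Lambda(t,\bx)/2)}+O(e^{-N\eta}),\qquad t\le T/2.
\end{equation}
Likewise, the law of the game started at time $0$ is within $O(e^{-N\eta})$ in total variation of a mixture of two measures $\mathbb Q^\pm$. Under $\mathbb Q^\pm$ the particles are independent diffusions with the bounded drift $(\log h^\pm)'$, and
\begin{equation}\label{dl}
d\ell(t,X^j_t)=\pm\tfrac12|\ell'(t,X^j_t)|^2dt+\ell'(t,X^j_t)dW^{j,\pm}_t
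\end{equation}
for independent Brownian motions $W^{j,\pm}$.

\smallskip\noindent\emph{Fourth step: the time needed to decide.}
Start with $x_2=\dots=x_N=0$, and choose $x_1$ with $\ell'(0,x_1)\ne0$. For $k=1$ we take $x_1=0$. We have $\partial_t^a\partial_x^bf(0,0)=0$ whenever $2a+b<k$. Therefore $\ell(0,0)=0$ and
\[
|\ell'(t,x)|\le C\big(|x|^{k-1}+t^{(k-1)/2}\big).
\]
Under either $\mathbb Q^\pm$, the expectation of $\sum_j\int_0^t|\ell'(s,X^j_s)|^2ds$ is then at most $C(t+Nt^k)$. By \eqref{dl}, the expectation of $|\Lambda(t,X_t)|$ is bounded for $t\le N^{-1/k}$.

For such $t$ and large $N$, with probability at least $1/2$ we have both $|\Lambda(t,X_t)|\le C$ and $|\ell'(t,X^1_t)|\ge c$. By \eqref{Dpi}, the left side of \eqref{lower} is at least $cN^{-1/k}$. This proves the first bound. For $k=1$ the configuration is $\mathbf 0$, so by symmetry each player has regret at least $c/N$.

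\smallskip\noindent\emph{Fifth step: the open-loop regret.}
By verification, $\alpha$ minimizes $\E[\frac12\sum_j\int|\alpha^j|^2dt+NU(\mu_T)]$, in particular against open-loop changes of one control. Suppose $N$ is large. On the event $|z|\ge2\eta$, changing $X^i_T$ changes $NU(\mu_T)$ and $G^+(X^i_T,\mu^i_T)$ by the same amount. On the complement, both changes are bounded by $C$. By the third step, the complement has probability $O(e^{-N\eta})$, uniformly in $\bx$. Hence $\eps_i^{\rm o}(0,\bx)\le Ce^{-N\eta}$.
\end{proof}

\begin{remark}\label{rem:trivial}
In Theorem \ref{thm:limit}, the regret and the squared distance cannot both be $o(1/N)$. Take $H=-|p|^2/2$, $G=0$, $\sigma_0=0$, $t_0=0$ and the equilibrium $\alpha=0$. A weak $\eps$-mean field equilibrium has $\E\int|\bar\alpha|^2dt\le2\eps$. Its terminal law is thus within mean square distance $C\eps$ of the heat flow started from $\mu_0$. The empirical measure $\mu_T$ is at mean square distance at least $c/N$ from that flow, as one sees by testing against a single Fourier mode.
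\end{remark}

\begin{thebibliography}{99}\small
\bibitem{AS} N. Al-Najjar and R. Smorodinsky. Pivotal players and the characterization of influence. \emph{J. Econom. Theory} 92, 2000.
\bibitem{ATW} M. Arnaudon, A. Thalmaier and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. \emph{Bull. Sci. Math.} 130, 2006.
\bibitem{CDLL} P. Cardaliaguet, F. Delarue, J.-M. Lasry and P.-L. Lions. \emph{The Master Equation and the Convergence Problem in Mean Field Games}. Princeton University Press, 2019.
\bibitem{CJMS} P. Cardaliaguet, J. Jackson, N. Mimikos-Stamatopoulos and P. E. Souganidis. Sharp convergence rates for mean field control in the region of strong regularity. arXiv:2312.11373.
\bibitem{CS} P. Cardaliaguet and P. E. Souganidis. Regularity of the value function and quantitative propagation of chaos for mean field control problems. arXiv:2204.01314.
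\bibitem{CD} R. Carmona and F. Delarue. \emph{Probabilistic Theory of Mean Field Games with Applications I--II}. Springer, 2018.
\bibitem{CDL} R. Carmona, F. Delarue and D. Lacker. Mean field games with common noise. \emph{Ann. Probab.} 44, 2016.
\bibitem{CDJM} A. Cecchin, S. Daudin, J. Jackson and M. Martini. Quantitative convergence for mean field control with common noise and degenerate idiosyncratic noise. arXiv:2409.14053.
\bibitem{CeD} A. Cecchin and J. Dianetti. Convergence for linear quadratic potential mean field games. arXiv:2602.14842.
\bibitem{CJR} M. Cirant, J. Jackson and D. F. Redaelli. A non-asymptotic approach to stochastic differential games with many players under semi-monotonicity. arXiv preprint, 2025.
\bibitem{DJS} S. Daudin, J. Jackson and B. Seeger. Well-posedness of Hamilton--Jacobi equations in the Wasserstein space: non-convex Hamiltonians and common noise. arXiv:2312.02324.
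\bibitem{DLR} F. Delarue, D. Lacker and K. Ramanan. From the master equation to mean field game limit theory: large deviations and concentration of measure. \emph{Ann. Probab.} 48, 2020.
\bibitem{Djete} M. F. Djete. Large population games with interactions through controls and common noise: convergence results and equivalence between open-loop and closed-loop controls. \emph{ESAIM Control Optim. Calc. Var.} 29, 2023.
\bibitem{DT} M. F. Djete and N. Touzi. On approximate Nash equilibria in mean field games. arXiv:2601.20910.
\bibitem{EPQ} N. El Karoui, S. Peng and M.-C. Quenez. Backward stochastic differential equations in finance. \emph{Math. Finance} 7, 1997.
\bibitem{FL} D. Fudenberg and D. K. Levine. Open-loop and closed-loop equilibria in dynamic games with many players. \emph{J. Econom. Theory} 44, 1988.
\bibitem{FLP} D. Fudenberg, D. K. Levine and W. Pesendorfer. When are nonanonymous players negligible? \emph{J. Econom. Theory} 79, 1998.
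\bibitem{GWZ} X. Guo, M. Wang and Y. Zhang. Limit theory for $N$-player $\alpha$-potential games. arXiv:2606.09815.
\bibitem{IZ} M. \.I\c seri and J. Zhang. Set values for mean field games. \emph{Trans. Amer. Math. Soc.} 377, 2024.
\bibitem{JM} J. Jackson and A. R. M\'esz\'aros. Unconditional well-posedness of the master equation for monotone mean field games of controls. arXiv:2601.22845.
\bibitem{Lacker} D. Lacker. On the convergence of closed-loop Nash equilibria to the mean field game limit. \emph{Ann. Appl. Probab.} 30, 2020.
\bibitem{LL} D. Lacker and L. Le Flem. Closed-loop convergence for mean field games with common noise. \emph{Ann. Appl. Probab.} 33, 2023.
\bibitem{LM} H. Liao and C. Mou. A particle system approach towards the global well-posedness of master equations for potential mean field games of controls. arXiv preprint, December 2024.
\bibitem{Peng} S. Peng. Stochastic Hamilton--Jacobi--Bellman equations. \emph{SIAM J. Control Optim.} 30, 1992.
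\bibitem{PT} D. Possama\"i and L. Tangpi. Non-asymptotic convergence rates for mean-field games: weak formulation and McKean--Vlasov BSDEs. arXiv preprint, 2021.
\bibitem{Sel} \emph{A selection principle for submodular potential mean field games}. arXiv:2612.15559.
\end{thebibliography}
\end{document}
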